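# SHARP SAMPLE THRESHOLDS FOR THE STABILITY AND PERFORMANCE OF PREDICTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ratsaby's systems, which predict a binary Markov chain from its last $k$ bits and abstain unless the current state has width at least $a$ in the de Bruijn graph. Let $\log k\ll a\ll k$, and let the sample have length $2^{k-(\lambda+o(1))a}$. Over all systems and all rapidly mixing chains, the largest gap between the observed and the true frequency of making a prediction tends to $0$ for $\lambda\le 1/2$, to $(8\lambda-4)/(4\lambda-1)$ for $1/2<\lambda<2/3$, and to $1$ for $\lambda>2/3$. For the margin error the limit is half as large. A fair coin attains both limits. For rapidly mixing chains and margin parameter $\log k\ll\gamma\ll k$, we also find the best exponents in Ratsaby's two uniform bounds, which involve a covering number of at least $2^{k-\gamma/6-4}$. The true sample threshold is $2^{k-(147+o(1))\gamma}$ for the stability test with samples of equal length, and $2^{k-(35/2+o(1))\gamma}$ for the performance guarantee of systems that predict a constant fraction of the time.

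Keywords: Markov chain prediction, de Bruijn graph, learning curve, stability, lower bounds

## 1. Overview

How long must a predictor be observed before its record can be trusted? Ratsaby [7] studies systems that predict a binary Markov chain from its last $k$ bits and abstain near their decision boundary. He proves two bounds that hold uniformly over systems with margin parameter $\gamma$: a critical value for a stability test (Theorem 13 there) and a performance guarantee (Theorem 16 there). Both follow the covering method of margin theory [1], in the form given for finite metric spaces in [2]. Both involve the ratio of the covering number $N_{\gamma/6}\ge 2^{k-\gamma/6-4}$ of the de Bruijn graph to the sample length. We know of no earlier lower bound for either problem.

We determine how far the exponent can be improved when $\log k\ll\gamma\ll k$ and the chain mixes rapidly. The coefficient $1/6$ can be raised to any number below $147$ for stability, and to $35/2$ for performance. Explicit environments show that neither value can be exceeded.

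When the same confidence threshold is used on and off the sample, we find the whole worst-case learning curve in this regime, except at its one point of discontinuity. Discontinuous learning curves are known in other models, such as the Ising perceptron [3]. Here the jump comes from the fact that time and distance are measured along the edges of the same graph. Covering arguments make no use of this fact.

Section 2 explains the mechanism and Section 3 fixes notation. Sections 4, 5 and 6 state the results on the learning curve, stability and performance, and Section 7 concludes. All proofs are in the appendix.

## 2. Introduction

Consider a classifier that labels almost every state $1$. If we plant one state with label $-1$, the system abstains on a ball around it. To make a sample misleading, we plant states that are close to the sample and far from a fresh trajectory.

Take a state of the sample and overwrite its first $\alpha$ and last $\alpha$ bits. The state that the sample visits $\sigma$ steps earlier or later is within distance $3\alpha+\big||\sigma|-\alpha\big|$ of the result. A sample of $2^{k-W}$ fair bits contains almost all words somewhat shorter than $k-W$, so a fresh trajectory also comes near the planted states. At offset $\sigma$ its distance is about $\max\{2W-|\sigma|,\,2\alpha+|\sigma|\}$.

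Suppose we plant once every $T$ steps, using a clock that can be read from the state itself. The table shows one period for $\alpha=5$, $W=12$, $T=14$ and confidence threshold $21$. It is only an illustration, and ignores terms of order $\log k$.

| Clock | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Width on the sample | 20 | 19 | 18 | 17 | 16 | 15 | 16 | 17 | 16 | 15 | 16 | 17 | 18 | 19 |
| Width on fresh input | **24** | **23** | **22** | **21** | 20 | 19 | 18 | 17 | 18 | 19 | 20 | **21** | **22** | **23** |

The system never predicts on the sample, yet it predicts at the bold entries on fresh input. In the middle of the period it abstains on both. Our main upper bound shows that, for samples above a critical length, such stretches are unavoidable and this arrangement is asymptotically extremal.

## 3. Setup

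We write $\log$ for the logarithm to base 2. A *factor* of a word is a block of consecutive letters.

3.1. **Environment.** An environment is a stationary Markov chain $\{X_t\}$ on $\{-1,1\}$, of some order $k^*$, in which both letters are possible after every history. Let $Q$ be its transition matrix on words of length $k^*$. The state from which $X_t$ is predicted is
$$S_t:=(X_{t-k},\dots,X_{t-1})\in\mathbb S_k:=\{-1,1\}^k,$$
which is called $S_{t-1}$ in [7]. For a function $g$ of a state and a letter, put
$$Pg:=\mathbb E\,g(S_t,X_t),\qquad \hat P_mg:=\frac1m\sum_{t=1}^m g(S_t,X_t).$$
We write $\hat P_n$ for the average over a second sample, drawn from a later, disjoint stretch of the chain. Dependence is measured by
$$\tau:=k+1+\sum_{j\ge1}\bar d(j),\qquad \bar d(j):=\max_{i,i'}\|Q^j(i,\cdot)-Q^j(i',\cdot)\|_{TV}.\tag{3.1}$$
This plays the role of the factor $r(k,k^*)\rho$ in [7].

Our lower bounds use the fair coin and two *sticky* environments $\mathcal E_+$ and $\mathcal E_-$. These have order $k_0:=\lceil3\log k\rceil$. In $\mathcal E_\pm$ the next letter is fair unless the last $k_0$ letters all equal $\pm1$. In that case the letter is repeated with probability $1-2^{-k_0-1}$. All three environments have $\tau=O(k^3\log k)$; see Section A.7.

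3.2. **Metric.** Two states are adjacent if one is obtained from the other by deleting the first letter and appending a letter. Let $\mathsf d$ be the distance in this undirected graph. Let $B(R,r)$ be the set of states within distance $r$ of a set $R$.

3.3. **System.** A classifier $h:\mathbb S_k\to\{-1,1\}$ has regions $R_\pm:=h^{-1}(\pm1)$ and margin function
$$f(s):=h(s)\,\mathsf d(s,R_{-h(s)}).$$
For constant $h$ we take $|f|=k$. The *width* $|f|$ changes by at most 1 along an edge. With confidence threshold $a$, the system predicts $h(S_t)$ if $|f(S_t)|\ge a$ and abstains otherwise. Suppressing $h$ from the notation, put
$$C_a(s):=\mathbb I\{|f(s)|\ge a\},\qquad F_a(s,x):=\mathbb I\{xf(s)\ge a\}.$$
The *coverage* $PC_a$ is the quantity $P_a$ in the complexity bound (4.3) of [7]. The true and empirical *margin errors* are
$$L^{(a)}(h):=1-PF_a,\qquad L_m^{(a)}(h):=1-\hat P_mF_a.$$

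3.4. **Regime.** Limits are taken as $k\to\infty$, and the environment may depend on $k$. "With high probability" means with probability tending to 1.

**Definition 1.** A scale $u=u(k)$ is *moderate* if $u/\log k\to\infty$ and $u/k\to0$. At scale $u$, an environment is *rapidly mixing* if $\log\tau=o(u)$, and a sample length $m$ has *exponent* $\lambda\in\mathbb R$ if
$$m=2^{k-(\lambda+o(1))u}.$$

A larger exponent means a shorter sample. Every environment with $\tau$ polynomial in $k$ is rapidly mixing at every moderate scale.

## 4. Learning curve

Define
$$\Phi(\lambda):=\begin{cases}0,&\lambda\le1/2,\\[2pt] \dfrac{8\lambda-4}{4\lambda-1},&1/2<\lambda<2/3,\\[6pt] 1,&\lambda>2/3.\end{cases}$$
For each choice of sign, let
$$\Delta^\pm_{\rm cov}:=\max_h\ \pm\big(\hat P_mC_a-PC_a\big),\qquad \Delta^\pm_{\rm err}:=\max_h\ \pm\big(L^{(a)}(h)-L^{(a)}_m(h)\big).$$

**Theorem 2.** *(Learning curve) Let $a$ be a moderate scale, and let $m$ have exponent $\lambda\ne2/3$.*

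*(i) In every rapidly mixing environment and for every $\epsilon>0$, with high probability*
$$\Delta^\pm_{\rm cov}\le\Phi(\lambda)+\epsilon,\qquad \Delta^\pm_{\rm err}\le\tfrac12\Phi(\lambda)+\epsilon.$$

*(ii) For the fair coin, $\Delta^\pm_{\rm cov}\to\Phi(\lambda)$ and $\Delta^\pm_{\rm err}\to\frac12\Phi(\lambda)$ in probability.*

The proof is in Section A.6. Below length $2^{k-2a/3}$, on the exponential scale, observed coverage can be entirely misleading. At that length the worst gap drops from $1$ to $4/5$. It then decreases as a function of $\log m$ and reaches zero at length $2^{k-a/2}$.

## 5. Stability

With the thresholds (5.3) of [7], the discrepancy of a system $(h,\gamma)$ is
$$\Upsilon_{m,n}(h,\gamma)=\hat P_mF_{168\gamma}-\frac{\hat P_nF_{21\gamma}}{\hat P_nC_{21\gamma}}.\tag{5.1}$$
This is the prediction error on the second sample minus the margin error on the first. A system is *admissible* if its probability of being correct, given that it predicts, is at least the unconditional probability that $h(S_t)=X_t$. This condition is used in [7] at thresholds $42\gamma$ and $21\gamma$. We require both.

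**Theorem 3.** *(Stability threshold) Let $\gamma$ be a moderate scale, and let $m=n$ have exponent $\lambda$.*

*(i) Let $\lambda<147$ and $\epsilon>0$. In every rapidly mixing environment, with high probability every $h$ with $\hat P_nC_{21\gamma}>0$ satisfies $\Upsilon_{m,n}(h,\gamma)\le\epsilon$.*

*(ii) Let $\lambda>147$. There is $c(\lambda)>0$ such that in $\mathcal E_-$, with high probability some admissible system has $\hat P_nC_{21\gamma}\ge1/3$ and $\Upsilon_{m,n}(h,\gamma)\ge c(\lambda)$.*

The proof is in Section A.8. Thus a critical value that is valid for all admissible systems can tend to zero when $\lambda<147$, and cannot when $\lambda>147$.

## 6. Performance

With the thresholds (6.2) of [7], the prediction error and the average prediction margin error are
$$L(h|\gamma)=1-\frac{PF_{21\gamma}}{PC_{21\gamma}},\qquad \mathcal L_m(h,\gamma)=1-\frac{\hat P_mF_{44\gamma}}{\omega},\qquad\text{where }\omega:=\hat P_mC_{7\gamma/2}.$$
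The next theorem needs no asymptotic assumption.

**Theorem 4.** *(Performance guarantee) For every environment, all $k,m\ge1$ and $0<\delta\le1$, the following holds with probability at least $1-\delta$. For all $h$ and $\gamma>0$ such that $\omega>0$ and $PC_{21\gamma}>0$,*
$$L(h|\gamma)\le\mathcal L_m(h,\gamma)+\frac\tau\omega\sqrt{\frac2m\Big(12\cdot2^{k-35\gamma/2}+\ln\frac{4(k+1)}\delta\Big)}.$$

**Theorem 5.** *(Sharpness) Let $\gamma$ be a moderate scale, and let $m$ have exponent $\lambda>35/2$. There is $c(\lambda)>0$ such that in $\mathcal E_+$, with high probability some $h$ has $\omega\ge1/3$ and*
$$L(h|\gamma)\ge\mathcal L_m(h,\gamma)+c(\lambda).$$

Both proofs are in Section A.9. In particular, the coefficient $35/2$ in Theorem 4 cannot be increased, even at the price of a factor polynomial in $k$, $\tau$ and $1/\omega$.

## 7. Conclusions

A larger margin parameter improves the uniform bounds of [7] much faster than covering numbers indicate. For moderate margins and rapidly mixing chains we have found the exact exponential rates. Each rate is a difference of two confidence thresholds: $147=168-21$ and $35/2=21-7/2$. When the two thresholds coincide, the worst deviation follows the curve $\Phi$.

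Like the theorems they match, our lower bounds concern systems that may be chosen after the sample is drawn. We have not determined the behavior at the critical exponents $2/3$, $147$ and $35/2$, or the sharp rates for margins proportional to $k$.

## Appendix

Except in Theorem 4 and the lemmas it uses, we work at a moderate scale $u$, equal to $a$ or $\gamma$, and $m$ has exponent $\lambda$. Intervals are intervals of integers.

### A.1. Concentration

The following is a standard martingale estimate; compare [4].

**Lemma 6.** *Let $\mathcal F$ be a finite family of $[0,1]$-valued functions of a state and a letter. With probability at least $1-\delta$,*
$$\max_{g\in\mathcal F}|\hat P_mg-Pg|\le\tau\sqrt{\frac{\ln(2|\mathcal F|/\delta)}{2m}}.$$

*Proof.* Consider two histories up to time $v$, and let $t\ge v$. The conditional expectations of $g(S_t,X_t)$ differ by at most 1 if $t\le v+k$, and by at most $\bar d(t-k-v)$ otherwise. Reveal the history up to time 1, and then one letter at a time. Each of the $m$ increments of the Doob martingale of $m\hat P_mg$ has conditional range at most $\tau$. The Azuma–Hoeffding inequality [6] gives
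$$\mathbb P(|\hat P_mg-Pg|>\epsilon)\le2\exp(-2m\epsilon^2/\tau^2).$$
Take a union bound over $\mathcal F$. □

Call a nonrandom family *small* if $\log|\mathcal F|\le2^{k-\lambda'u}$ for some fixed $\lambda'>\lambda$ and all large $k$. In a rapidly mixing environment, with high probability $\hat P_mg-Pg=o(1)$ uniformly over a small family of uniformly bounded functions.

### A.2. Distance

For $0\le i\le w\le k$, let $s[w,i]$ be $s$ with its first $i$ and last $w-i$ letters deleted. We say that $s$ *matches* $p$ with *loss* $w$ and *shift* $\sigma$ if $s[w,i]=p[w,j]$ for some $i,j$ with $j-i=\sigma$. Necessarily $|\sigma|\le w$. Deleting further letters increases the loss without changing the shift.

The next formula is known from routing [5]; see also [8] for undirected distances in de Bruijn graphs.

**Lemma 7.** *$\mathsf d(s,p)$ is the minimum of $2w-|\sigma|$ over all matches of $s$ with $p$.*

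*Proof.* Let $s[w,i]=p[w,j]$, where by symmetry $i\le j$. Shift forward $i$ times, backward $w$ times, and forward $w-j$ times. With suitable new letters this leads from $s$ to $p$ in $2w-(j-i)$ steps.

Conversely, a match of loss $k$ and shift $k$ always exists, so consider a walk of fewer than $k$ steps. Suppose its net forward displacement has range $[-\alpha,\beta]$ and final value $y$, and put $w=\alpha+\beta$. The walk has at least $2w-|y|$ steps. The letters of $s[w,\beta]$ are never deleted, so $s[w,\beta]=p[w,\beta-y]$. □

For integer $r$ and $w=r-l$, at most $(l+1)(l+2)$ pairs $(i,j)$ satisfy $2w-|i-j|\le r$. Hence a ball of radius $r$ has at most $\sum_{l\ge0}(l+1)(l+2)2^{r-l}=2^{r+4}$ states. This gives the bound on $N_{\gamma/6}$ quoted in Section 1.

We often slide a match along a trajectory. Suppose $S_c$ and $p$ agree outside their first $\beta$ and last $\alpha$ letters. Then, for $\sigma\ge0$ and losses at most $k$,
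$$\begin{aligned}&S_{c+\sigma}\text{ matches }p\text{ with loss }\alpha+\max(\beta,\sigma)\text{ and shift }\sigma,\\ &S_{c-\sigma}\text{ matches }p\text{ with loss }\beta+\max(\alpha,\sigma)\text{ and shift }-\sigma.\end{aligned}\tag{A.1}$$

A *$W$-cylinder* is a set $\{s:s[W,i]=y\}$. The *$W$-interior* $\tilde U$ of a set $U$ is the union of the $W$-cylinders contained in $U$. The number of possible $W$-interiors is at most
$$2^{(W+1)2^{k-W}}.\tag{A.2}$$

**Lemma 8.** *Let $U=B(R,r)$. If $s$ matches a state of $R$ with loss $w$ and shift $\sigma$, and $2\max(w,W)-|\sigma|\le r$, then $s\in\tilde U$. In particular, $\tilde U=U$ when $2W\le r$.*

*Proof.* Increase the loss so that $w\ge W$, and let $s[w,i]$ be the matched factor. By Lemma 7, every $s'$ with $s'[w,i]=s[w,i]$ lies in $U$. These states include the $W$-cylinder through $s$ with index $\min(i,W)$. □

**Lemma 9.** *Given $h$, a threshold $c$ and an integer $0\le W\le k$, there is a set $K$ of states, with membership determined by the first $k-W$ letters, such that along every binary sequence*
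$$C_c(S_t)\le\mathbb I_K(S_{t+W}),\qquad\text{and}\qquad \mathbb I_K\le C_{c-W}.$$

*Proof.* Let $K$ consist of the states reachable by exactly $W$ forward shifts from a state of width at least $c$. The first inequality is immediate. The second holds because width changes by at most 1 per step. □

### A.3. Guarded sets

Let $r,\theta$ be positive integers. A set $E\subseteq\mathbb Z$ is *$(r,\theta)$-guarded* if for each $t\in E$ there are integers $c,A,B$ such that
$$|t-c|<\theta,\qquad A+B\ge r-|t-c|,$$
and $E$ misses both *guards* $G_L:=[c-A,c-\theta]$ and $G_R:=[c+\theta,c+B]$. A guard may be empty. The next lemma is the source of the function $\Phi$.

**Lemma 10.** *If $E$ is $(r,\theta)$-guarded and $3\theta\le r$, then*
$$|E\cap[1,m]|\le\frac{4\theta}{r+2\theta}\,(m+4r).$$

*Proof.* Put $z=r-3\theta\ge0$ and $\kappa=\theta/(z+\theta)\in(0,1]$. For every $l$,
$$\min(\theta,l-z)\le(1-\kappa)\theta+\kappa(l-z)=\kappa l.\tag{A.3}$$
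Let $E_0=E\cap[1,m]$ and $Z=[1-2r,m+2r]\setminus E$. Since $|E_0|+|Z|\le m+4r$ and $4\kappa/(1+4\kappa)=4\theta/(r+2\theta)$, it suffices to prove that $|E_0|\le4\kappa|Z|$.

Fix $c,A,B$ for each $t\in E_0$. We may assume $A,B\le r$: if $B>r$, replace $(A,B)$ by $(0,r)$, and similarly for $A$. Both guards then lie in $Z$. With $x:=\theta-|t-c|$, we have $|G_L|+|G_R|\ge A+B-2\theta\ge z+x$. Hence
$$1\le x\le\min(\theta,\ |G_L|+|G_R|-z).\tag{A.4}$$

A *run* is a maximal interval of $Z$. It is *long* if its length exceeds $z+\theta$, and *short* otherwise. If a nonempty guard of $t$ lies in a long run $J$, then $t$ is outside $J$ and within $2\theta$ of it. There are at most $4\theta\le4\kappa|J|$ such points for each $J$. Discard all these points. By reflection, it remains to show that the number of remaining points with $t\le c$ is at most $2\kappa$ times the total length of the short runs.

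Collapse the runs by a map $\iota:\mathbb Z\to\mathbb Z$ with $\iota(y)-\iota(y-1)=\mathbb I\{y\notin Z\}$. This map is constant on each run and injective on $E_0$. For every short run $J$, place mass $|J|$ at $\iota(\max J)$ and another mass $|J|$ at $\iota(\min J-2\theta)$. Let $\mu(y)$ be the total mass at $y$. We claim that for each remaining point with $t\le c$ there is a $y$ with
$$1\le\iota(t)-y\le\kappa\mu(y).\tag{A.5}$$
This bounds the number of such points by $\kappa\sum_y\mu(y)$, as required.

Put $p=c-\theta$, so that $t=p+x$ and $1\le\iota(t)-\iota(p)\le x$.

Suppose first that $G_R$ is empty. By (A.4), $G_L$ is nonempty, so it lies in a short run $I$ containing $p$. Then $\mu(\iota(p))\ge|I|$, and $x\le\kappa|I|$ by (A.3) and (A.4). Take $y=\iota(p)$.

Otherwise $G_R$ lies in a short run $J$. Put $q=\min J-2\theta\le p$, so that $|G_R|\le|J|-(p-q)$. There are two cases.

* If $|G_L|>p-q$, then $[q,p]\subseteq G_L$, and $G_L$ lies in a short run $I$. The point $y=\iota(p)=\iota(q)$ carries mass at least $|I|+|J|$. By (A.3) and (A.4), $x\le\kappa(|I|+|J|)$.
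* If $|G_L|\le p-q$, then $G_L\subseteq[q+1,p]$. Take $y=\iota(q)$, which carries mass at least $|J|$. By (A.4),
$$1\le\iota(t)-y\le p-q-|G_L|+x\le|J|-z.$$
Since $J$ is short, $|J|-z\le\theta$, and (A.3) gives $|J|-z\le\kappa|J|$.

This proves (A.5) in all cases. □

**Lemma 11.** *Let $r\le k$, and let $\theta:=2W-r$ satisfy $1\le\theta\le r/3$. For any $h$ and any binary sequence, put $U^\pm=B(R_\pm,r)$ and*
$$E^\pm:=\{t:S_t\in U^\pm\setminus\tilde U^\pm\}.$$
*Then $E^+$ and $E^-$ are more than $2r$ apart, and $E:=E^+\cup E^-$ is $(r,\theta)$-guarded.*

*Proof.* Let $\Sigma=\{\sigma:\theta\le|\sigma|\le r\}$. By Lemma 8 with loss $|\sigma|$, if $S_v\in R_\pm$ and $\sigma\in\Sigma$, then $S_{v+\sigma}\in\tilde U^\pm$.

Let $t\in E^-$. It follows that $S_{t+\sigma}\in R_+$ for all $\sigma\in\Sigma$. Therefore $S_{t+\sigma}\in\tilde U^+$ for all $\sigma\in\Sigma+\Sigma$. As $3\theta\le r$, we have $\Sigma+\Sigma=[-2r,2r]$. This proves the first assertion.

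Next, $S_t$ matches some $p\in R_-$ with loss $w$ and shift $\sigma_0$, where $2w-|\sigma_0|\le r$. Since $S_t\notin\tilde U^-$, Lemma 8 forces $w<W$ and $|\sigma_0|<\theta$. Put $c=t-\sigma_0$. Then $S_c$ and $p$ agree outside their first $\beta$ and last $\alpha$ letters, for some $\alpha,\beta\ge0$ with $\alpha+\beta=w$.

For $\sigma\ge0$, (A.1) and Lemma 8 give $S_{c+\sigma}\in\tilde U^-$ whenever $\max(2W-\sigma,\,2\alpha+\sigma)\le r$. This condition is $\theta\le\sigma\le B:=r-2\alpha$. Similarly, $S_{c-\sigma}\in\tilde U^-$ for $\theta\le\sigma\le A:=r-2\beta$. Also
$$A+B=2r-2w\ge r-|t-c|.$$
The guards miss $E^-$. They lie within $2r$ of $t$, so they miss $E^+$ too. The case $t\in E^+$ is symmetric. □

### A.4. Balance

To pass from coverage to errors, we show that a slowly varying prediction is right about half the time, except on a set of states small enough for Lemma 6.

**Lemma 12.** *There is a function $\chi:\mathbb S_k\to[0,1]$ with the following properties, where $\bar\chi=1-\chi$. The estimates are uniform over all binary sequences.*

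*(a) For every fixed $\lambda'$ and all large $k$, the support of $\chi$ has at most $2^{k-\lambda'u}$ states.*

*(b) $|\chi(S_{t+1})-\chi(S_t)|=o(1/u)$.*

*(c) If $g_1,\dots,g_m\in[-1,1]$ have variation $\sum_t|g_{t+1}-g_t|=O(m/u)$, then $\sum_{t=1}^m\bar\chi(S_t)g_tX_t=o(m)$.*

*Proof.* Let $l=\lfloor\sqrt u\rfloor$, $k'=k-l+1$ and $\eta=\max\{2l^{-1/2},(u/k)^{1/3}\}$. Note that $\eta\to0$. Put
$$\psi(s)=\frac1{k'}\sum_{i=1}^{k'}\frac{|s_i+\dots+s_{i+l-1}|}l,\qquad \chi=\min\{1,(\psi/\eta-1)_+\}.$$
For a uniform state, $\mathbb E\psi\le l^{-1/2}\le\eta/2$, and changing one letter changes $\psi$ by at most $2/k'$. By the bounded differences inequality [6], the fraction of states with $\psi>\eta$ is at most $\exp(-\eta^2k'^2/(8k))$. Since $\eta^2k/u\to\infty$, (a) follows. One time step changes $\psi$ by at most $1/k'$, and hence $\chi$ by at most $1/(\eta k')=o(1/u)$. This is (b).

For (c), the sequence $v_t=\bar\chi(S_t)g_t$ has variation $O(m/u)$. Let $\bar X_t=(X_{t-l}+\dots+X_{t-1})/l$. Shifting indices gives
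$$\sum_tv_t(X_t-\bar X_t)=O(lm/u+l)=o(m).$$
Split $[1,m]$ into blocks of length $k'$, the last possibly shorter. In a block, let $t$ be the last time with $\bar\chi(S_t)>0$, if there is one. Then $\psi(S_t)<2\eta$, and $\psi(S_t)$ is the average of $|\bar X_{t'}|$ over $t-k'<t'\le t$. So the block contributes at most $2\eta k'$ to $\sum_t|v_t\bar X_t|$. The total is at most $2\eta(m+k')=o(m)$. □

By (a), the functions $\chi F$, with $F$ any indicator function of a state and a letter, form a small family.

We record one consequence of (c). Let $c\ge1$, and let $e$ be a fixed positive multiple of $u$. The function $g=h\cdot\min\{1,(|f|-c)_+/e\}$ changes by at most $1/e$ along an edge. It satisfies
$$F_{c+e}\le\tfrac12(|g|+xg)\le F_c,\qquad C_{c+e}\le|g|\le C_c.$$
Hence, uniformly over classifiers and sequences,
$$\hat P_m(\bar\chi F_{c+e})\le\tfrac12\hat P_m(\bar\chi C_c)+o(1),\qquad \tfrac12\hat P_m(\bar\chi C_{c+e})\le\hat P_m(\bar\chi F_c)+o(1).\tag{A.6}$$

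### A.5. Planting

We build a clock from a marker word, as in the usual construction of Rokhlin towers. Let $D=\lceil200u\rceil$ and $k_1=\lfloor k/2\rfloor$. The marker is the word $(1,-1,\dots,-1)$ of length $\lceil\frac12\log(uk)\rceil$. The *phase* of a state is $\mathrm{ph}(s):=k_1-y$, where $y$ is the last position at most $k_1$ at which a marker starts. If there is no such position, the phase is 0.

A state or word is *plain* if it has no $k_0$ equal consecutive letters. A state is *regular* if it is plain, some marker starts in $[k/4,k_1]$, and none starts in $[k_1-D,k_1+D]$. If a regular state $s$ matches $p$ with loss at most $2D$ and shift $|\sigma|\le D$, then the same marker determines both phases. Thus
$$\mathrm{ph}(s)=\mathrm{ph}(p)+\sigma.\tag{A.7}$$

A uniform state is regular with high probability. Indeed, it fails to be plain with probability at most $2k2^{-k_0}$. The expected number of markers starting in $[k_1-D,k_1+D]$ is $O(\sqrt{u/k})$. The number starting in $[k/4,k_1]$ has mean of order $\sqrt{k/u}$. Its variance is at most its mean, because markers cannot overlap, so it is positive with high probability.

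Let $T\le D$. If $S_t$ is regular, then $S_t,\dots,S_{t+T-1}$ have consecutive phases. By stationarity of the fair coin, for every set $\Lambda$ of residues modulo $T$,
$$2^{-k}\,\big|\{s\text{ regular}:\mathrm{ph}(s)\bmod T\in\Lambda\}\big|=|\Lambda|/T+o(1).\tag{A.8}$$

Now fix a set $\mathcal G$ of states and integers $1\le\alpha,T,W\le D$. Overwrite the first $\alpha$ and last $\alpha$ letters of each state of $\mathcal G$ by $-1$. Let $N$ consist of the resulting states whose phase is divisible by $T$. The *planted classifier* has $R_-=N$. Every state of $N$ has a neighbor beginning with $1$, so $f=-1$ on $N$. Consequently, for $1<c\le k$,
$$|f(s)|\ge c\iff f(s)\ge c\iff\mathsf d(s,N)\ge c.$$
A state is *foreign* to $\mathcal G$ if it shares no factor of length $k-W$ with any member of $\mathcal G$.

**Lemma 13.** *(i) If $S_t$ is regular, $|\sigma|\le D$, $\mathrm{ph}(S_t)\equiv\sigma\pmod T$ and $S_{t-\sigma}\in\mathcal G$, then*
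$$\mathsf d(S_t,N)\le3\alpha+\big||\sigma|-\alpha\big|.$$
*(ii) If $s$ is regular and foreign to $\mathcal G$, and $\mathsf d(s,N)\le r\le D$, then $\mathrm{ph}(s)\equiv\sigma\pmod T$ for some $\sigma$ with*
$$2W-r-4k_0\le|\sigma|\le r-2\alpha+2k_0.\tag{A.9}$$

*Proof.* (i) Let $p$ be the overwritten copy of $S_{t-\sigma}$. By (A.1), $S_t$ matches $p$ with loss $\alpha+\max(\alpha,|\sigma|)$ and shift $\sigma$. By (A.7), $p\in N$. Apply Lemma 7.

(ii) Let $s[w,i]=p[w,j]$, where $p\in N$, $\sigma=j-i$ and $2w-|\sigma|\le r$. Then $|\sigma|\le w\le r$, so (A.7) gives the congruence. The common factor is plain, so it contains fewer than $k_0$ letters from each overwritten end of $p$. Removing these letters leaves a factor of a member of $\mathcal G$. Since $s$ is foreign, $w\ge W-2k_0$, which gives the lower bound.

For the same reason, $j$ and $w-j$ are both at least $\alpha-k_0$. Therefore $|\sigma|\le\max(j,w-j)\le w-\alpha+k_0$. This yields $r\ge2w-|\sigma|\ge|\sigma|+2\alpha-2k_0$, which is the upper bound. □

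### A.6. Proof of Theorem 2

Put $r=\lceil a\rceil-1$ and $U^\pm=B(R_\pm,r)$. Then
$$\begin{aligned}C_a&=\mathbb I\{s\notin U^-\}+\mathbb I\{s\notin U^+\},\\ F_a&=\mathbb I\{x=1,\ s\notin U^-\}+\mathbb I\{x=-1,\ s\notin U^+\}.\end{aligned}\tag{A.10}$$

A.6.1. *Bounding the coverage.* There is nothing to prove for $\lambda>2/3$. Otherwise fix $\lambda'$ with $\max(\lambda,1/2)<\lambda'<2/3$. Put $W=\lceil\lambda'a\rceil$ and $\theta=2W-r$. Then $\theta/r\to2\lambda'-1\in(0,1/3)$ and $4\theta/(r+2\theta)\to\Phi(\lambda')$.

Define $\tilde C$ and $\tilde F$ by replacing $U^\pm$ in (A.10) by their $W$-interiors. By (A.2), these functions range over small families. Along any sequence, $\tilde C-C_a$ is the indicator of the set $E$ of Lemma 11. Lemma 10 gives
$$0\le\hat P_m(\tilde C-C_a)\le\Phi(\lambda')+o(1)$$
for every $h$ and every sequence. Taking expectations gives the same bounds for $P(\tilde C-C_a)$. By Lemma 6, with high probability $|\hat P_mC_a-PC_a|\le\Phi(\lambda')+o(1)$ for all $h$. Now let $\lambda'$ decrease to $\max(\lambda,1/2)$.

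A.6.2. *Bounding the margin error.* First let $\lambda<2/3$, and keep the notation above. The functions $F^*=\chi F_a+\bar\chi\tilde F$ form a small family. Fix a small $\epsilon>0$ and put $e=\lfloor\epsilon r\rfloor$. Let $g_t=1$ within distance $e$ of $E^-$, let $g_t=-1$ within distance $e$ of $E^+$, and let $g_t=0$ elsewhere. This is well defined by Lemma 11, and its variation on $[1,m]$ is $O(m/a)$. Moreover,
$$0\le(F^*-F_a)(S_t,X_t)\le\tfrac12\bar\chi(S_t)\big(|g_t|+g_tX_t\big).$$

The support $E+[-e,e]$ of $g$ is $(r-3e,\theta+e)$-guarded: keep $c$ and decrease $A$ and $B$ by $e$. For small $\epsilon$, Lemma 10 applies to it. Together with Lemma 12(c), this gives
$$0\le\hat P_m(F^*-F_a)\le\tfrac12\Phi(\lambda')+O(\epsilon)+o(1)$$
for every $h$ and every sequence. Conclude as in A.6.1, and let $\epsilon\to0$.

Now let $\lambda>2/3$. By (A.6) with $c=e=a/2$, $\hat P_m(\bar\chi F_a)$ lies in $[0,\frac12+o(1)]$, and hence so does its expectation. The functions $\chi F_a$ form a small family. This proves (i).

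A.6.3. *Attaining the bounds.* For $\lambda\le1/2$, a constant classifier shows that each maximum is at least $-o(1)$ with high probability. Otherwise fix $\lambda'<\lambda$ in the same interval, $(1/2,2/3)$ or $(2/3,\infty)$, as $\lambda$. We may take $\lambda'<1$. Put $W=\lceil\lambda'a\rceil$ and $\theta=2W-r$. We choose $\alpha$ and $T$ as follows, and let $\Lambda$ be the set of residues modulo $T$ of the shifts allowed by (A.9).

* If $\lambda'>2/3$, take $\alpha=\lfloor r/3\rfloor$ and $T=1$. The shift $\sigma=\alpha$ makes the bound in Lemma 13(i) at most $r$. For large $k$, (A.9) has no solution, so $\Lambda$ is empty.
* If $\lambda'<2/3$, take $\alpha=\lfloor r/4\rfloor$ and $T=\theta+\lfloor r/2\rfloor\le r$. Every residue has a representative with $|\sigma|\le r/2$, for which the bound in Lemma 13(i) is at most $r$. Up to $o(r)$ points, (A.9) describes $[\theta,r/2]$ and $[-r/2,-\theta]$. These intervals coincide modulo $T$, so $|\Lambda|=r/2-\theta+o(r)$.

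Let $\mathcal C$ be the set of regular states whose phase is outside $\Lambda$. It is nonrandom, and in both cases (A.8) shows that its density tends to $\Phi(\lambda')$. Lemma 13 gives two facts about the planted classifier. It abstains at time $t$ if $S_t$ is regular and $S_{t-D},\dots,S_{t+D}\in\mathcal G$. It predicts $1$ on every state of $\mathcal C$ that is foreign to $\mathcal G$.

Let $\mathcal S=\{S_1,\dots,S_m\}$. The fraction of states that are not foreign to $\mathcal S$ is at most
$$m(W+1)^22^{W-k}=2^{-(\lambda-\lambda'+o(1))a}=o(1/D).\tag{A.11}$$

Take $\mathcal G=\mathcal S$. With high probability almost all sample states are regular, so $\hat P_mF_a\le\hat P_mC_a=o(1)$. By (A.11), $PC_a\ge\Phi(\lambda')-o(1)$. The next letter is fair, so $PF_a=\frac12PC_a$.

Next take $\mathcal G$ to be the set of all states foreign to $\mathcal S$. By (A.11) and a union bound over $2D+1$ times, $PF_a\le PC_a=o(1)$. Every sample state is foreign to $\mathcal G$. Lemma 6, applied to $\mathcal C$ and $\mathcal C\times\{1\}$, shows that with high probability
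$$\hat P_mC_a\ge\Phi(\lambda')-o(1),\qquad \hat P_mF_a\ge\tfrac12\Phi(\lambda')-o(1).$$

These two choices give the two signs. Since $\Phi(\lambda')$ can be taken arbitrarily close to $\Phi(\lambda)$, (ii) follows. □

### A.7. Sticky environments

In $\mathcal E_\pm$, put $p_*=2^{-k_0-1}$ and $\pi_0=1/(2^{k_0+1}-1)$. Give the sticky word of length $k_0$ mass $2^{k_0}\pi_0$, and every other word of that length mass $\pi_0$. Every transition other than the sticky loop then carries flow $\pi_0/2$, so this distribution is stationary.

From any word, the sticky word is reached in $k_0$ steps with probability at least $2^{-k_0}$. Hence $\bar d(j)\le(1-2^{-k_0})^{\lfloor j/k_0\rfloor}$ and $\tau\le k+1+k_02^{k_0}$.

Every plain word of length $l\ge k_0$ has probability
$$\pi_02^{k_0-l}=(\tfrac12+o(1))2^{-l},\tag{A.12}$$
and is followed by a fair letter. Call $(\pm1,\dots,\pm1)\in\mathbb S_k$ the *constant state* of $\mathcal E_\pm$. Since $kp_*\to0$, with probability $\frac12+o(1)$ the chain is in the constant state and repeats its letter. The plain states also have total probability $\frac12+o(1)$. Everything else has probability $o(1)$. By Lemma 6, the sample frequencies have the same limits.

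**Lemma 14.** *Let $(v,q)$ be $(7\gamma/2,\,5)$ or $(21\gamma,\,7)$. Fix $0<\eta<1$ with $(q+\eta)v/\gamma<\lambda$, and put*
$$\beta=\frac\eta{q+\eta},\qquad W=\lfloor(q+\eta)v\rfloor,\qquad T=\lfloor2W/q\rfloor,\qquad\alpha=1.$$
*In $\mathcal E_\pm$, let $\mathcal G$ be the set of plain states of a sample of exponent $\lambda$. For large $k$, the planted classifier has the following properties.*

*(a) The constant state has $f\ge k/2$.*

*(b) With high probability, plain states of width at least $v$ occupy a fraction at most $\beta/2+o(1)$ of this sample.*

*(c) There is a nonrandom set $\mathcal C$ of plain states, of probability at least $(q+1)\beta/2-o(1)$, such that $f\ge(q+1)v$ on every state of $\mathcal C$ that is foreign to $\mathcal G$.*

*Proof.* (a) A state of $N$ has no constant factor of length $k_0+2$. So each of its matches with the constant state has loss at least $k-k_0-1$. Apply Lemma 7.

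(b) By (A.12), a state is plain with probability $\frac12+o(1)$. The same holds for a state being regular, and for a word of length $k+2D$ being plain. Markov's inequality therefore shows that, with high probability, all but $o(m)$ of the times $t$ with $S_t$ plain have $S_t$ regular and $S_{t-D},\dots,S_{t+D}\in\mathcal G$.

At such a time, Lemma 13(i) gives width below $v$ whenever the phase is congruent to some $\sigma$ with $|\sigma|<v-2$. The other residues form a fraction $1-2v/T+o(1)=\beta+o(1)$. Apply (A.8), (A.12) and Lemma 6.

(c) Take $r=\lceil(q+1)v\rceil$ in (A.9). Every allowed shift is within $(1-\eta+o(1))v$ of $W$ or $-W$. Since $2W=qT+O(1)$, these two intervals almost coincide modulo $T$. The residues outside them form a fraction at least
$$1-\frac{q(1-\eta)}{q+\eta}-o(1)=(q+1)\beta-o(1).$$
Let $\mathcal C$ consist of the regular states with such phases, and apply Lemma 13(ii), (A.8) and (A.12). □

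### A.8. Proof of Theorem 3

A.8.1. *Upper bound.* Put $a=21\gamma$ and $b=168\gamma$. Fix $\epsilon'>0$ with $147-2\epsilon'>\max(\lambda,0)$. Put $e=\epsilon'\gamma$ and $W=\lfloor b-a-2e\rfloor$. Let $K$ be given by Lemma 9 with $c=b-e$. The functions $\bar\chi\mathbb I_K$ form a small family. With high probability, for all $h$,
$$\begin{aligned}\hat P_m(\bar\chi F_b)&\le\tfrac12\hat P_m(\bar\chi C_{b-e})+o(1)&&\text{by (A.6)}\\ &\le\tfrac12\hat P_m(\bar\chi\mathbb I_K)+o(1)&&\text{by Lemmas 9 and 12(b)}\\ &\le\tfrac12\hat P_n(\bar\chi\mathbb I_K)+o(1)&&\text{by Lemma 6}\\ &\le\tfrac12\hat P_n(\bar\chi C_{a+e})+o(1)&&\text{by Lemma 9}\\ &\le\hat P_n(\bar\chi F_a)+o(1)&&\text{by (A.6)}.\end{aligned}$$
The second line shifts time by $W=O(\gamma)$, which changes $\bar\chi$ by $o(1)$ and affects $W=o(m)$ end terms.

The functions $\chi F_a$ also form a small family, so $\hat P_m(\chi F_b)\le\hat P_m(\chi F_a)\le\hat P_n(\chi F_a)+o(1)$. Adding gives $\hat P_mF_b\le\hat P_nF_a+o(1)$. Since $\hat P_nC_a\le1$, (5.1) proves (i).

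A.8.2. *Lower bound.* Apply Lemma 14 to the second sample, in $\mathcal E_-$, with $(v,q)=(21\gamma,7)$. For admissibility we enlarge the negative region. Let $y_l$ be the word consisting of $1$ followed by $l$ copies of $-1$. Let $N_0$ be the set of states ending in $y_{k_1}$, and take $R_-=N\cup N_0$.

By Lemma 7, $N_0$ is at distance at least $k/3$ from every plain state and from the constant state. Thus (b) and (c) of Lemma 14 remain true, and the constant state has $f\ge k/3$. The system predicts $1$ there and is almost always wrong. Hence, with high probability,
$$\hat P_nC_{21\gamma}\ge\tfrac12-o(1),\qquad\hat P_nF_{21\gamma}\le\tfrac\beta2+o(1).$$

Given the first sample, a plain word of length $k-W$ occurs at a specified place in the second with probability at most $2^{k_0+W-k}$. This is because each letter after the first $k_0$ is fair. So the expected fraction of times in the first sample whose state is plain and not foreign to $\mathcal G$ is at most
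$$n(W+1)^22^{k_0+W-k}=o(1).$$
The event $\{S_t\in\mathcal C,\ X_t=1\}$ has probability at least $2\beta-o(1)$. By Lemmas 6 and 14(c), with high probability $\hat P_mF_{168\gamma}\ge2\beta-o(1)$. Now (5.1) gives $\Upsilon_{m,n}\ge\beta-o(1)$.

A.8.3. *Admissibility.* Fix the sample, and with it $h$. Let $c$ be $21\gamma$ or $42\gamma$, let $r=\lceil c\rceil-1$, and let $V=\{s:|f(s)|<c\}$. Then $V\subseteq B(N,r)\cup B(N_0,r)$. Put $\mu=\pi_0/2\ge k^{-3}/8$. For $k_0\le l\le k$, the word $y_l$ has probability $\mu(1-p_*)^{l-k_0}=(1+o(1))\mu$. We use three estimates.

First, the states ending in $y_{k_1+i}$, for $1\le i\le r$, are positive and within distance $r$ of $N_0$. Hence $P(V)\ge(1-o(1))r\mu$.

Second, a state of $B(N,r)$ contains a factor of length $k-r-2$ of a member of $\mathcal G$. Since $n\le2^{k-147\gamma}$ for large $k$, (A.12) gives
$$P(B(N,r))\le nk^22^{r+2-k}\le4k^22^{-105\gamma}=o(\mu).$$

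Third, suppose $S_t\in B(N_0,r)$ and $X_t=1$. By Lemma 7, $S_t$ contains $y_{k_1-r}$ at one of $2r+1$ positions, and one of the next $2r+1$ letters ends the run of $-1$'s. This has probability at most $(2r+1)^2p_*\mu=o(\mu)$.

If $S_t\in V$ and $h(S_t)=X_t$, then $S_t\in N_0$ or one of the last two events occurs. So the accuracy of $h$ conditional on $V$ is at most $(1+o(1))/r$, which tends to 0. Its unconditional accuracy tends to $1/4$. Removing $V$ therefore raises the accuracy, and the system is admissible for large $k$. This proves (ii) with $c(\lambda)=\beta/2$. □

### A.9. Proofs of Theorems 4 and 5

A.9.1. *Theorem 4.* As in [7], we treat the numerator and denominator separately. For each integer $0\le W\le k$, consider two families.

* $\mathcal F_1(W)$ consists of the indicators of sets of states determined by the first $k-W$ letters.
* $\mathcal F_2(W)$ consists of the functions in the second line of (A.10), with $U^\pm$ arbitrary unions of $W$-cylinders.

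Apply Lemma 6 to each of these $2(k+1)$ families with failure probability $\delta/(2k+2)$, and assume that all the bounds hold.

Fix $h$ and $\gamma$. If $44\gamma>k$, then $\mathcal L_m=1$ and there is nothing to prove. Otherwise let
$$W_1=\lfloor35\gamma/2\rfloor,\qquad W_2=\lfloor(\lceil44\gamma\rceil-1)/2\rfloor.$$
We have $22\gamma-1\le W_2\le22\gamma$ and $22\gamma+1\le4\cdot2^{9\gamma/2}$. Thus, by (A.2), both $\ln|\mathcal F_1(W_1)|$ and $\ln|\mathcal F_2(W_2)|$ are at most $12\cdot2^{k-35\gamma/2}$. Every deviation in these two families is therefore at most
$$\epsilon:=\tau\sqrt{\frac1{2m}\Big(12\cdot2^{k-35\gamma/2}+\ln\frac{4(k+1)}\delta\Big)}.$$

By Lemma 8, $F_{44\gamma}\in\mathcal F_2(W_2)$. Writing $\hat p=\hat P_mF_{44\gamma}\le\omega$, we get $PF_{21\gamma}\ge PF_{44\gamma}\ge\hat p-\epsilon$. Lemma 9, with $c=21\gamma$ and $W=W_1$, and stationarity give
$$PC_{21\gamma}\le P\mathbb I_K\le\hat P_m\mathbb I_K+\epsilon\le\omega+\epsilon.$$
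Consequently
$$1-L(h|\gamma)\ge\frac{\hat p-\epsilon}{\omega+\epsilon}\ge\frac{\hat p}\omega-\frac{2\epsilon}\omega,$$
which is the assertion. □

A.9.2. *Theorem 5.* Apply Lemma 14 in $\mathcal E_+$ with $(v,q)=(7\gamma/2,5)$, so that $\beta<1/6$. The system is confident and almost always right on the constant state. By (a) and (b) of that lemma, with high probability
$$\tfrac12-o(1)\le\hat P_mF_{44\gamma}\le\omega\le\tfrac12(1+\beta)+o(1).$$
Hence $\mathcal L_m(h,\gamma)\le\beta+o(1)$.

By (A.12), the plain states that are not foreign to $\mathcal G$ have probability at most $m(W+1)^22^{W-k}=o(1)$. By Lemma 14(c), the plain states of width at least $21\gamma$ therefore have probability $\zeta\ge3\beta-o(1)$. The prediction on these states is wrong with probability $1/2$, and $PC_{21\gamma}=\frac12+\zeta+o(1)$. Thus
$$L(h|\gamma)\ge\frac{\zeta}{1+2\zeta}-o(1)\ge\frac{3\beta}{1+6\beta}-o(1)\ge\frac{3\beta}2-o(1).$$
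The theorem follows with $c(\lambda)=\beta/3$. □
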